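# The boundary of strong consistency for a recursive estimate of the mode

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Estimation of the mode, recursive estimation, random search, strong consistency, universal consistency.
*AMS* 2020 *subject classifications:* Primary 60F15; secondary 62G05.

## ABSTRACT

Devroye's recursive estimate of the mode of a density $f$ on $\mathbb R^d$ uses block sizes $t_k$, bandwidths $h_k\to0$ and thresholds $\varepsilon_k\to0$. Let $N_k=t_kh_k^d\to\infty$. Suppose that $f$ is Lipschitz, that the kernel is bounded with a finite first moment, and that $h_k=o(\varepsilon_k)+O(1/\log k)$. For monotone $N_k$ and $\varepsilon_k$, we show that the estimate is strongly consistent if and only if $\sum_k\exp\{-\alpha(N_k\varepsilon_k+\sqrt{N_k\log N_k})\}<\infty$ for all $\alpha>0$. In the boundary case we compute the almost sure lower limit of $f$ at the estimate. If the bandwidth changes seldom enough, the condition is sufficient for all uniformly continuous densities. A dyadic histogram version is weakly consistent for every density.

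## 1. INTRODUCTION

Independent random vectors $X_1,X_2,\ldots$ with density $f$ on $\mathbb R^d$ arrive one at a time, and a point is wanted at which $f$ is close to $M=\operatorname{ess\,sup}f$. Estimates $Z_k$ are called weakly (strongly) consistent if $f(Z_k)\to M$ in probability (almost surely).

Much is known when the sample can be stored; see the survey of Chacón (2020). The kernel estimate of Parzen (1962) is strongly consistent, for suitable bandwidths, when $f$ is continuous near a well separated mode (Romano 1988). Abraham, Biau and Cadre (2003) study its restriction to the data points. Dasgupta and Kpotufe (2014) and Arias-Castro, Qiao and Zheng (2022) obtain optimal rates under conditions on the shape of the peak.

Among recursive methods, the gradient algorithms of Tsybakov (1990) and Kamanchi et al. (2019) are designed for a single peak, while Mokkadem, Pelletier and Thiam (2008) keep an entire density estimate in memory. The rule of Devroye (1979) finds the highest of any number of peaks, and it stores only two points, two running sums and its counters. It is related to random search with repeated measurements (Gurin 1966; Devroye 1976).

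To describe the rule, take positive integers $t_k$, numbers $h_k>0$ and $\varepsilon_k\ge0$, and a bounded density $K$. Put $s_0=0$, $s_k=t_1+\cdots+t_k$ and

$$f_k(x)=\frac1{t_k}\sum_{i=s_{k-1}+1}^{s_k}K_k(x,X_i),\qquad K_k(x,x')=h_k^{-d}K\Big(\frac{x-x'}{h_k}\Big).\tag{1}$$

The challenger at stage $k$ is $W_k=X_{s_{k-1}+1}$. Starting from $Z_1=X_1$, let

$$Z_k=\begin{cases}W_k&\text{if }f_k(W_k)>f_k(Z_{k-1})+\varepsilon_k,\\ Z_{k-1}&\text{otherwise.}\end{cases}\tag{2}$$

Write $N_k=t_kh_k^d$. Theorem 1 of Devroye (1979) assumes that $f$ is Lipschitz, $\int\|x\|K(x)\,dx<\infty$, $0<\varepsilon_k\to0$ and $h_k/\varepsilon_k\to0$. It gives weak consistency when $N_k\varepsilon_k^2\to\infty$, and strong consistency when $\sum\exp(-\alpha N_k\varepsilon_k^2)<\infty$ for all $\alpha>0$. We know of no published sharpening of this theorem.

Devroye's summability condition ensures that $f(Z_k)$ decreases only finitely often. Consistency requires less, namely that small decreases do not accumulate. We show that $N_k\varepsilon_k^2$ can be replaced by $N_k$ for weak consistency, and by

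$$R_k=N_k\varepsilon_k+\sqrt{N_k\log N_k}$$

for strong consistency. Under Devroye's other hypotheses, and for monotone parameters, the resulting summability condition is also necessary, whichever Lipschitz density generates the data. Section 2 contains these results, in a form that permits a zero threshold, together with the exact lower limit of $f(Z_k)$ in the boundary case. In Section 3 a histogram replaces the kernel, and weak consistency is obtained with no assumption on $f$.

## 2. CONDITIONS FOR CONSISTENCY

Our basic conditions are

$$h_k\to0,\qquad\varepsilon_k\to0,\qquad N_k\to\infty,\tag{3}$$

and, omitting the finitely many $k$ with $N_k\le1$,

$$\sum_k\exp(-\alpha R_k)<\infty\quad\text{for all }\alpha>0.\tag{4}$$

We call $f$ *regular at the top* if $f\le M<\infty$ everywhere and if, for every $\eta>0$, there is a $\zeta>0$ such that

$$f(x)>M-\zeta\ \text{ and }\ \|x-x'\|<\zeta\quad\text{imply}\quad f(x')>M-\eta.$$

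Uniformly continuous densities have this property. So does any density that is continuous at a point $x_0$ with $\sup_{\|x-x_0\|>r}f(x)<f(x_0)$ for all $r>0$, however rough it is elsewhere.

Put $g_k(x)=\int K_k(x,x')f(x')\,dx'$. The symbol $o(\varepsilon_k)$ stands for $\varepsilon_k$ times a sequence tending to zero.

THEOREM 1. *Let $K$ be a bounded density and let* (3) *hold.*

(i) *If $f$ is uniformly continuous, then $f(Z_k)\to M$ in probability.*

(ii) *Let $f$ be regular at the top, let* (4) *hold, and assume one of the following:*

- (C1) $\sup_x|g_k(x)-f(x)|=o(\varepsilon_k)+O(1/\log k)$;
- (C2) $\int|K_{k+1}(0,x)-K_k(0,x)|\,dx=O(1/\log^2k)$;
- (C3) *the stages $k_1<k_2<\cdots$ at which $h_k$ changes satisfy $(k_{j+1}-k_j)/\log k_j\to\infty$.*

*Then $\sum_kP\{f(Z_k)\le M-\eta\}<\infty$ for all $\eta>0$. In particular, $f(Z_k)\to M$ almost surely.*

For the converse we assume that

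$$f\text{ is Lipschitz},\qquad\int\|x\|K(x)\,dx<\infty,\qquad h_k=o(\varepsilon_k)+O(1/\log k).\tag{5}$$

If $L$ is the Lipschitz constant, then $|g_k-f|\le Lh_k\int\|x\|K(x)\,dx$, so (5) implies (C1). Thus Theorem 1 contains both parts of Devroye's theorem.

THEOREM 2. *Let $K$ be a bounded density and let* (3) *and* (5) *hold. Suppose that $\varepsilon_k$ is nonincreasing and that $N_k$ is within constant factors of a nondecreasing sequence. Then $f(Z_k)\to M$ almost surely if and only if* (4) *holds. When* (4) *fails, there is an $\eta>0$ such that $\liminf f(Z_k)\le M-\eta$ almost surely.*

The transition takes place when $R_k$ is of order $\log k$. Its description requires no monotonicity.

THEOREM 3. *Let $K$ be a bounded density, let $\kappa=\int K^2$, and let* (3) *and* (5) *hold. Suppose that*

$$\frac{N_k\varepsilon_k}{\log k}\to a,\qquad\frac{\sqrt{N_k\log N_k}}{\log k}\to b,\qquad0<a+b<\infty,$$

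*and put*

$$\lambda(u)=\frac{a+\sqrt{a^2+2\kappa b^2u}}{2\kappa u}.$$

*Then $\liminf f(Z_k)=y^*$ almost surely, where $y^*$ is the solution in $(0,M)$ of $\int_{y^*}^M\lambda(u)\,du=1$, and $y^*=0$ if there is no solution.*

*Remarks.* (1) The threshold can be dropped. For $\varepsilon_k=0$ and nondecreasing $N_k$, condition (4) is equivalent to

$$N_k\log\log k/\log^2k\to\infty.$$

For example, take a normal kernel, $h_k=k^{-c}$ with $c>0$, $t_k=\lceil h_k^{-d}\log^2(k+1)\rceil$ and $\varepsilon_k=0$. The integral in (C2) is then $O(1/k)$, so this one rule is strongly consistent for all densities that are regular at the top.

(2) Let $N_k\sim\log^{3/2}k$ and $\varepsilon_k=\log^{-c}(k+1)$ with $c>0$. Devroye's summability condition requires $c<1/4$, whereas (4) holds exactly when $c<1/2$.

(3) In Theorem 3 we have $y^*=Me^{-\kappa/a}$ if $b=0$, and $\sqrt{y^*}=\max(0,\sqrt M-b^{-1}\sqrt{\kappa/2})$ if $a=0$. Nevertheless $f(Z_k)\to M$ in probability, by Theorem 1.

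(4) If $K$ has compact support and $K(0)>0$, the condition $N_k\to\infty$ is necessary in Theorem 1(i). Suppose that $N_k\le C$ along a subsequence. With probability bounded away from zero, $f(W_k)<M/2$ and the whole block misses the support of $K_k(Z_{k-1},\cdot)$, a set of probability $O(h_k^d)$. Then $f_k(Z_{k-1})=0$ and $f_k(W_k)\ge K(0)/C$, so the challenger wins when $k$ is large.

(5) The following heuristic explains $R_k$. A loss of size $D$ needs a challenger of the right height and a wrong comparison, and so has probability roughly $D\exp\{-cN_k(D+\varepsilon_k)^2\}$. A fixed loss takes about $1/D$ such steps, and the best $D$ gives an exponent of order $R_k$. Series criteria that arise from rare sequences of unfavourable moves are familiar in simulated annealing (Hajek 1988).

## 3. AN EXTENSION TO ALL DENSITIES

Let the $h_k$ be nonincreasing integer powers of 2, and let $\mathcal P_k$ be the partition of $\mathbb R^d$ into dyadic cubes of side $h_k$. In (1) we now use

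$$K_k(x,x')=\begin{cases}h_k^{-d}&\text{if $x$ and $x'$ lie in the same cube of }\mathcal P_k,\\0&\text{otherwise.}\end{cases}\tag{6}$$

Rule (2) and its storage requirements are unchanged.

THEOREM 4. *For the estimate defined by* (2) *and* (6), *condition* (3) *implies that $f(Z_k)\to M$ in probability for every density $f$, whether $M$ is finite or infinite. If $f$ is regular at the top and* (4) *and* (C3) *also hold, the convergence is almost sure.*

*Remark.* The comparisons do not depend on where a point lies within its cube. Hence, given its cube, $Z_k$ is distributed like a fresh observation from that cube. In the proof this takes the place of continuity.

## 4. PROOFS

Let $B=\sup K$ in the kernel case and $B=1$ for (6). In both cases $0\le K_k\le Bh_k^{-d}$ and $g_k\le M$. Also, the density $K_k(x,\cdot)$ gives mass $1-o(1)$ to a ball of any fixed radius about $x$, uniformly in $x$. Lemmas 1–3 apply to both cases. We write $\asymp$ for equality up to constant factors.

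The blocks are independent, so $Z_k$ is a Markov chain. Given $Z_{k-1}=z$ and $W_k=w$, let $p_k(z,w)$ be the probability that the challenger wins. Under this conditioning, $f_k(x)$ is the constant $K_k(x,w)/t_k$ plus $t_k-1$ independent terms. Hence

$$|Ef_k(x)-g_k(x)|\le B/N_k,\qquad\operatorname{var}f_k(x)\le v_k(x)/N_k,\tag{7}$$

where $v_k(x)=h_k^d\int K_k(x,x')^2f(x')\,dx'\le Bg_k(x)$.

Each term of $f_k(w)-f_k(z)$ is at most $B/N_k$ in absolute value. The second moments of the random terms add up to at most $\{v_k(z)+v_k(w)\}/N_k$. By Markov's inequality and $e^u\le1+u+u^2e^{|u|}/2$, for every $\theta>0$,

$$\log p_k(z,w)\le-\theta\{\varepsilon_k+g_k(z)-g_k(w)\}+\frac{2\theta B}{N_k}+\frac{\theta^2e^{\theta B/N_k}}{2N_k}\{v_k(z)+v_k(w)\}.\tag{8}$$

A uniformly continuous density is bounded and vanishes at infinity. For such a density, $g_k\to f$ and $v_k\to\kappa f$ uniformly in the kernel case.

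The first lemma adapts Devroye's contraction argument to an expectation. Let $\psi(u)=1/(1+u)$, with $\psi(\infty)=0$.

LEMMA 1. *Assume* (3). *If $g_k\to f$ almost everywhere and*

$$E\psi(g_k(Z_{k-1}))\le E\psi(g_{k-1}(Z_{k-1}))+o(1),$$

*then $E\psi(g_k(Z_k))\to\psi(M)$.*

*Proof.* Let $e_k$ be the sum of $|\psi(f_k(x))-\psi(g_k(x))|$ over $x=Z_{k-1}$ and $x=W_k$. Since $|\psi(u)-\psi(u')|\le|u-u'|/(1+u')$, (7) gives $Ee_k\le2B/N_k+\sqrt{B/N_k}\to0$. By (2), $f_k(Z_k)\ge\max\{f_k(Z_{k-1}),f_k(W_k)\}-\varepsilon_k$. Therefore

$$\psi(g_k(Z_k))\le\min\{\psi(g_k(Z_{k-1})),\psi(g_k(W_k))\}+\varepsilon_k+2e_k.$$

Fix $0<y<M$, and put $\gamma_k=P\{g_k(W_k)>y\}$ and $\Delta_k=E\psi(g_k(Z_k))-\psi(y)$. By Fatou's lemma, $\liminf\gamma_k\ge P\{f(X_1)>y\}>0$. As $W_k$ is independent of $Z_{k-1}$,

$$\Delta_k\le(1-\gamma_k)\Delta_{k-1}+o(1).$$

Thus $\limsup\Delta_k\le0$. Let $y\uparrow M$ and recall that $g_k\le M$. Q.E.D.

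LEMMA 2. *Assume* (3), *and let $f$ be regular at the top. For each $\eta>0$ there are $\eta^*\in(0,\eta)$ and $\gamma\in(0,1)$ such that, for all large $k$,*

(i) *$f(x)>M-\eta^*$ and $f(x')\le M-\eta$ imply $g_k(x)-g_k(x')\ge3\eta^*$;*

(ii) *$P\{f(Z_k)>M-\eta\mid Z_{k-1}=z\}\ge\gamma$ for all $z$.*

*Proof.* In the definition of regularity, let $\zeta\le M$ correspond to $\eta$, and let $\zeta'$ correspond to $\zeta/2$. Take $\eta^*=\min(\zeta',\zeta/8,\eta/2)$. Then $f\le M-\zeta$ within distance $\zeta$ of $x'$, and $f>M-\zeta/2$ within distance $\zeta'$ of $x$. So $g_k(x)-g_k(x')\ge\zeta/2-o(1)$ uniformly, which proves (i).

The event $f(W_k)>M-\eta^*$ has a fixed positive probability. If $f(z)>M-\eta$, this event implies $f(Z_k)>M-\eta$. If $f(z)\le M-\eta$, such a challenger wins with probability tending to 1 uniformly, by (i), (7) and Chebyshev's inequality. Q.E.D.

The next lemma is the main step. The factor $Q$ in its hypothesis may be large, and it is paid for only once, however many stages there are. The reason is that the challengers cannot be concentrated near all levels at the same time.

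LEMMA 3. *Let $\phi$ be a real Borel function, $Q>0$ and $1\le m<n$. Suppose that*

$$p_k(z,w)\le Qe^{\phi(w)-\phi(z)}\quad\text{whenever }\phi(w)<\phi(z)\text{ and }m<k\le n.\tag{9}$$

*Then, for $0<\tau<1$, $\beta>0$ and $A>0$,*

$$P\Big\{\phi(Z_m)-\phi(Z_n)\ge A+\frac{2Q}{\tau\beta}\Big\}\le(1+\beta)^{n-m}e^{-(1-\tau)A}.$$

*Proof.* The function $J(y)=Ee^{-\tau|y-\phi(X_1)|}$ is continuous and has integral $2/\tau$. Hence $G=\{y:J(y)\le\beta/Q\}$ is closed, and its complement has Lebesgue measure at most $2Q/(\tau\beta)$. Put $V(y)=\int_0^y1_G(u)\,du$ and $V_k=V(\phi(Z_k))$. The event in the lemma implies $V_m-V_n\ge A$.

Given $Z_{k-1}=z$, let $y$ be the largest point of $G$ not exceeding $\phi(z)$, so that $V_{k-1}=V(y)$. A challenger $w$ can lower this value only if $\phi(w)<y$. It then lowers it by at most $y-\phi(w)$, and it wins with probability at most $Qe^{-(y-\phi(w))}$. Consequently

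$$E\{e^{(1-\tau)(V_{k-1}-V_k)}\mid Z_{k-1}=z\}\le1+QJ(y)\le1+\beta.$$

Successive conditioning gives $Ee^{(1-\tau)(V_m-V_n)}\le(1+\beta)^{n-m}$, and Markov's inequality completes the proof. Q.E.D.

*Proof of Theorem 1.* In (i), $g_k\to f$ uniformly, so Lemma 1 applies and gives $E\psi(f(Z_k))\to\psi(M)$. Since $f\le M$ and $\psi$ is strictly decreasing, $f(Z_k)\to M$ in probability.

For (ii), fix $\eta_0>0$ and let $\eta_1=\eta_0^*$ and $\eta_2=\eta_1^*$, in the notation of Lemma 2. Call stage $k$ good if $f(Z_k)>M-\eta_2$. Let $\gamma$ be the constant of Lemma 2 for $\eta_2$, and put $\ell_n=\lceil2\gamma^{-1}\log n\rceil$. Let $F_{n\ell}$ be the event that $f(Z_n)\le M-\eta_0$ and that $n-\ell$ is the last good stage up to $n$. For large $n$ and $1\le\ell\le\ell_n$, Lemma 2(ii) gives

$$P(F_{n\ell})\le(1-\gamma)^\ell,\qquad P\{f(Z_n)\le M-\eta_0\}\le n^{-2}+\sum_{\ell=1}^{\ell_n}P(F_{n\ell}).\tag{10}$$

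All estimates below hold for large $n$, uniformly in $\ell\le\ell_n$.

The set of stages $I=(n-\ell,n]$ can be split into two pieces $(n-\ell,m]$ and $(m,n]$, one possibly empty, on each of which there is a single function $g$ with

$$\sup_x|g_k(x)-g(x)|\le\varepsilon_k/4+C/\log n.\tag{11}$$

Here $C$ does not depend on $n$ or $\ell$. Under (C1) take $g=f$. Under (C2) take $g=g_n$, since $\sup|g_{k+1}-g_k|=O(1/\log^2k)$. Under (C3) the bandwidth changes at most once in $I$, and we split there.

Put $r_k=\min(R_k,\log k\sqrt{\log\log k})$, so that (4) also holds for $r_k$. Let $r=\min_{k\in I}r_k$. Then $r\to\infty$, and $r/\log r\le\log n/\sqrt{\log\log n}$ because $u/\log u$ increases for $u\ge e$. Take $\theta=cr$, where $c>0$ satisfies $8BMc\le1$ and $64BMc^2\le1$.

For $k\in I$ we have $\theta/N_k\le cR_k/N_k\to0$, so the last term of (8) is at most $2BM\theta^2/N_k$. If $N_k\varepsilon_k\ge r/2$, this is at most $\theta\varepsilon_k/2$. Otherwise $N_k\log N_k\ge r^2/4$, whence $N_k\ge r^2/(8\log r)$, and the term is at most $\frac14\log r$. By (11), replacing $g_k$ by $g$ in (8) costs at most

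$$\theta\varepsilon_k/2+2C\theta/\log n=\theta\varepsilon_k/2+o(\log r).$$

Thus (9) holds on each piece, with $\phi=\theta g$ and $Q=\sqrt r$.

On $F_{n\ell}$, the value of $g(Z_k)$ falls by at least $2\eta_2$ across one of the pieces. To see this, use (11) together with Lemma 2(i). If $f(Z_m)\le M-\eta_1$, apply that lemma with $\eta_1$ to $Z_{n-\ell}$ and $Z_m$. If not, apply it with $\eta_0$ to $Z_m$ and $Z_n$. In either case the piece concerned is nonempty.

Since $Q=o(\theta)$, Lemma 3 with $\tau=1/2$, $\beta=\gamma$ and $A=\theta\eta_2$ gives

$$P(F_{n\ell})\le2(1+\gamma)^\ell e^{-c\eta_2r/2}.$$

The geometric mean of this bound and the first bound in (10) yields

$$P(F_{n\ell})\le2(1-\gamma^2)^{\ell/2}\sum_{k=n-\ell+1}^ne^{-c\eta_2r_k/4}.$$

The sum of the right side over $n$ and $\ell$ is at most $2\sum_\ell\ell(1-\gamma^2)^{\ell/2}\sum_ke^{-c\eta_2r_k/4}<\infty$. Now use (10) and the Borel–Cantelli lemma. Q.E.D.

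For the lower bounds we need Kolmogorov's converse exponential inequality (Stout 1974, Theorem 5.2.2). For each $\tau>0$ there are $\xi_0,\rho>0$ with the following property. Let $T$ be a finite sum of independent centred variables, each bounded in absolute value by $A$, and let $\sigma^2=\operatorname{var}T>0$. Then

$$P\{T>\xi\sigma\}\ge e^{-(1+\tau)\xi^2/2}\qquad\text{for }\xi_0\le\xi\le\rho\sigma/A.\tag{12}$$

Put $\delta_k=R_k/N_k=\varepsilon_k+\sqrt{(\log N_k)/N_k}$. Under (3), $\delta_k\to0$ and $N_k\delta_k^2\ge\log N_k\to\infty$.

LEMMA 4. *In the kernel case, assume* (3) *and* (5), *and fix $0<y\le y'<M$. Let $k\to\infty$ through a set of stages on which $\delta_k\log k\to\infty$, and let $D_k\asymp\delta_k$. Then, uniformly over $z$ with $f(z)\ge y$,*

$$-\log P\{f(Z_k)\le f(z)-D_k\mid Z_{k-1}=z\}\le(1+o(1))\frac{N_k(D_k+\varepsilon_k)^2}{4\kappa f(z)}+\frac{d_z}2\log N_k,$$

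*where $d_z=1$ if $f(z)\le y'$, and $d_z=d$ otherwise.*

*Proof.* The hypotheses imply $D_k\to0$, $h_k/D_k\to0$ and $N_kD_k^2\to\infty$. Fix $\tau>0$ and let

$$S=\{w:D_k\le f(z)-f(w)\le(1+\tau)D_k\}.$$

For large $k$, $f\ge y/2$ on $S$. By the intermediate value theorem, $f$ takes the value $f(z)-(1+\tau/2)D_k$, so $S$ contains a ball of radius $\tau D_k/(2L)$.

When $f(z)\le y'$ we can do better. Fix a ball on which $f>y'$. On any line that meets this ball and is parallel to the first axis, $f$ takes all values in $(0,y']$. By the Lipschitz condition, $S$ meets the line in a set of length at least $\tau D_k/L$, and Fubini's theorem applies. So in both cases there is a constant $c>0$ such that, for large $k$,

$$P\{W_k\in S\}\ge cD_k^{d_z}\ge N_k^{-d_z/2}.\tag{13}$$

Now condition also on $W_k=w\in S$. By (7) and $g_k-f=O(h_k)$, the mean of $f_k(w)-f_k(z)$ is at least $-(1+2\tau)D_k$ for large $k$. Its variance $\sigma^2$ satisfies

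$$\frac{t_kN_k\sigma^2}{t_k-1}=v_k(z)+v_k(w)-2h_k^d\int K_k(z,x)K_k(w,x)f(x)\,dx-h_k^d\{g_k(z)-g_k(w)\}^2.$$

The third term is at most $2M\int K(x)K(x+(w-z)/h_k)\,dx$ in absolute value. This tends to zero, because $K$ is square integrable and $\|w-z\|/h_k\ge D_k/(Lh_k)\to\infty$. Hence $N_k\sigma^2=2\kappa f(z)+o(1)$ uniformly.

Apply (12) to the centred difference, with $A=2B/N_k$ and $\xi=(1+2\tau)(D_k+\varepsilon_k)/\sigma$. This is allowed, since $\xi\to\infty$ and $\xi A/\sigma=O(\delta_k)\to0$. We obtain

$$-\log p_k(z,w)\le(1+\tau)(1+2\tau)^2(D_k+\varepsilon_k)^2/(2\sigma^2).$$

Together with (13) this proves the lemma, as $\tau$ is arbitrary. Q.E.D.

We also use Lévy's form of the Borel–Cantelli lemma. If events $H_i$ are adapted to a filtration $\mathcal F_i$ and $\sum P(H_i\mid\mathcal F_{i-1})=\infty$ almost surely, then almost surely infinitely many $H_i$ occur.

*Proof of Theorem 2.* Sufficiency follows from Theorem 1. Suppose that (4) fails. Choose nondecreasing powers of two $N_k'\asymp N_k$, and let $\delta_k'$ be the smallest power of two that is at least $\varepsilon_k+\sqrt{(\log N_k')/N_k'}$. Ignoring finitely many stages, $\delta_k'$ is nonincreasing, $\delta_k'\asymp\delta_k$, and

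$$\sum_k\exp(-2\beta N_k'\delta_k')=\infty\quad\text{for some }\beta>0.\tag{14}$$

The stages at which $(N_k',\delta_k')$ has a given value $(N,\delta)$ form a finite interval. Since $N^{-1/2}\le\delta\le1$, there are at most $i$ such intervals with $N=2^i$. Cut each into segments of $1/\delta$ stages and a shorter remainder. The remainders contribute at most

$$\sum_ii2^{i/2}\exp(-2\beta2^{i/2})<\infty$$

to (14). Eventually $1/\delta\le N\delta\le e^{\beta N\delta}$, so the sum of $e^{-\beta N\delta}$ over the segments diverges.

It still diverges after we discard every segment whose first stage $k$ satisfies $e^{-\beta N\delta}<k^{-2}$. On the segments that remain, $\delta\log k\ge\beta N\delta^2/2\to\infty$. Lemma 4 therefore applies with $D_k=\delta$ and $y=y'=M/2$. As $\log N\le N\delta^2$, there is a constant $C$ such that, in all late remaining segments,

$$P\{f(Z_k)\le f(z)-\delta\mid Z_{k-1}=z\}\ge e^{-CN\delta^2}\qquad\text{if }f(z)\ge M/2.$$

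Let $\eta=\min\{M/2,1/2,\beta/(2C)\}$. From any starting point, at most $\lceil\eta/\delta\rceil\le2\eta/\delta\le1/\delta$ such steps lead to a value not exceeding $M-\eta$. Consider the event that $f(Z_k)\le M-\eta$ at a stage of the segment or at the stage just before it. Given the earlier blocks, this event has probability at least $e^{-2C\eta N\delta}\ge e^{-\beta N\delta}$. By Lévy's lemma it occurs for infinitely many segments, almost surely. Q.E.D.

*Proof of Theorem 3.* Here $\delta_k\asymp(\log k)/N_k$. Thus $(\log k)/N_k\to0$ and $\delta_k\log k\asymp N_k\delta_k^2\to\infty$. The function $\lambda$ is positive and continuous on $(0,M]$, and

$$\kappa u\lambda(u)^2-a\lambda(u)=b^2/2.\tag{15}$$

We first show that $\liminf f(Z_k)\ge y^*$, and may suppose that $y^*>0$. Let $0<y<y^*$, so that $\int_y^M\lambda>1$. Choose $\tau\in(0,1/2)$ and $\eta\in(0,M-y)$ so small that the function

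$$\Phi(u)=(1-2\tau)\int_y^{\max(u,y)}\lambda(u')\,du'$$

satisfies $(1-\tau)\Phi(M-\eta)>1+\tau$. Let $\gamma$ be the constant of Lemma 2 for $\eta$, and put $\ell_n=\lceil2\gamma^{-1}\log n\rceil$. We claim that, for large $n$, (9) holds for $n-\ell_n<k\le n$ with

$$\phi(x)=\Phi(f(x))\log n,\qquad Q=(\log n)^{1-\tau/2}.$$

Let $\phi(w)<\phi(z)$. Then $u=f(z)>y$ and $D=f(z)-f(w)>0$. By uniform continuity of $\lambda$ on $[y,M]$, there is a $D_0>0$, independent of $u$, such that $\Phi(u)-\Phi(u-D)\le(1-\tau)\lambda(u)D$ when $D\le D_0$.

If $D>D_0$, take $\theta=C\log n$ in (8), where $CD_0>\Phi(M)$. This gives $p_k(z,w)\le n^{-CD_0+o(1)}\le n^{-\Phi(M)}$, which suffices.

If $D\le D_0$, take $\theta=(1-\tau)\lambda(u)\log n$, so that $\phi(z)-\phi(w)\le\theta D$. We have $v_k(z)+v_k(w)\le2\kappa u+o(1)$. By (8), (C1) and (15), uniformly in $z$, $w$ and $k$,

$$\begin{aligned}\log p_k(z,w)+\theta D&\le O(1)+\frac{\log^2n}{N_k}\Big[(1-\tau)\Big\{\frac{b^2}2-\tau\kappa u\lambda(u)^2\Big\}+o(1)\Big]\\&\le O(1)+(1-\tau)\frac{b^2\log^2n}{2N_k}.\end{aligned}$$

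The second inequality holds because $u\lambda(u)^2$ is bounded away from zero on $[y,M]$. If $b=0$, the last term vanishes. If $b>0$, then $b^2\log^2n/(2N_k)\sim\frac12\log N_k\sim\log\log n$. The claim follows in both cases.

Choose a constant $\beta>0$ with $(1+\beta)^{\ell_n}\le n^\tau$ for large $n$. By Lemma 2, except with probability $n^{-2}$, some $m\in[n-\ell_n,n)$ has $f(Z_m)>M-\eta$. Apply Lemma 3 for each $m$ in this range, noting that $Q=o(\log n)$ and $\Phi(y)=0$. This gives

$$P\{f(Z_n)\le y\}\le n^{-2}+\ell_n\,n^{\tau-(1-\tau)\Phi(M-\eta)+o(1)}.$$

The right side is summable. Let $y\uparrow y^*$.

For the reverse inequality let $y^*<y<M$, so that $\int_y^M\lambda<1$. Choose levels $M=y_0>y_1>\cdots>y_J=y$ so close together that

$$\Gamma=\sum_{j=1}^J\lambda_j(y_{j-1}-y_j)<1,$$

where $\lambda_1=d\lambda(y_1)$ and $\lambda_j=\lambda(y_j)$ for $j\ge2$. Put $\omega_j=\sqrt{a^2+2\kappa b^2y_j}$ and $D_{kj}=\omega_j(\log k)/N_k\asymp\delta_k$. Direct calculation shows that

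$$\frac{(\omega_j+a)^2}{4\kappa y_j\omega_j}+\frac{b^2}{2\omega_j}=\lambda(y_j).$$

Hence Lemma 4, with $y'=y_1$, gives uniformly for $y_j<f(z)\le y_{j-1}$

$$P\{f(Z_k)\le f(z)-D_{kj}\mid Z_{k-1}=z\}\ge\exp\{-(\lambda_j+o(1))D_{kj}\log k\}.\tag{16}$$

Consider the $\lceil\log m\rceil$ stages following a large $m$. If $f(Z_i)\le y$ for some $m\le i<k$, call stage $k$ a success and put $c_k=0$. Otherwise call it a success when the event in (16) occurs, with $j$ determined by $Z_{k-1}$, and let $e^{-c_k}$ be the right side of (16). Each $c_k$ is determined by the blocks before stage $k$. Successive conditioning shows that

$$E\Big\{\prod_ke^{c_k}1_{\{k\text{ is a success}\}}\ \Big|\ X_1,\ldots,X_{s_m}\Big\}\ge1.$$

Suppose that all these stages are successes. Then a value not exceeding $y$ is reached, because $D_{kj}\log m\to\infty$ uniformly. Moreover, the steps $D_{kj}$ required from points of height in $(y_j,y_{j-1}]$ add up to at most $y_{j-1}-y_j+o(1)$, so that $\sum c_k\le(\Gamma+o(1))\log m$. It follows that

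$$P\Big\{\min_{m\le k\le m+\lceil\log m\rceil}f(Z_k)\le y\ \Big|\ X_1,\ldots,X_{s_m}\Big\}\ge m^{-\Gamma-o(1)}.$$

As $\Gamma<1$, these bounds have an infinite sum along the sequence $m_{i+1}=m_i+\lceil\log m_i\rceil$. Lévy's lemma gives $\liminf f(Z_k)\le y$ almost surely. Let $y\downarrow y^*$. Q.E.D.

*Proof of Theorem 4.* The vector $Z_k$ has density $q_kf$, where $q_1=1$ and

$$q_k(x)=q_{k-1}(x)\int\{1-p_k(x,w)\}f(w)\,dw+\int p_k(z,x)q_{k-1}(z)f(z)\,dz.$$

Under (6), $p_k(z,w)$ depends only on the cubes of $\mathcal P_k$ that contain $z$ and $w$. Since $\mathcal P_k$ refines $\mathcal P_{k-1}$, induction shows that $q_k$ is constant on each cube of $\mathcal P_k$.

Let $g$ be either $f$ or $g_{k+1}$. On a cube $A\in\mathcal P_k$, the average of $g$ is the value of $g_k$. The function $u\psi(u)$ is concave, so Jensen's inequality gives

$$\int_A\psi(g)f=\int_A\psi(g)g\le\int_A\psi(g_k)g_k=\int_A\psi(g_k)f.$$

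Multiplying by the value of $q_k$ on $A$ and summing over $A$, we get

$$E\psi(g(Z_k))\le E\psi(g_k(Z_k)).\tag{17}$$

By Lebesgue's differentiation theorem, $g_k\to f$ almost everywhere. So (17) with $g=g_{k+1}$ shows that Lemma 1 applies. Then (17) with $g=f$ gives $\limsup E\psi(f(Z_k))\le\psi(M)$. Because $Z_k$ has a density, $f(Z_k)\le M$ almost surely, and convergence in probability follows.

Under (C3), the proof of Theorem 1(ii) used only (7), (8) and Lemmas 2 and 3. These hold for (6), which proves the second assertion. Q.E.D.

## RÉSUMÉ

On étudie l'estimateur récursif du mode proposé par Devroye. Pour une densité lipschitzienne, un noyau borné ayant un premier moment, des fenêtres assez petites et des paramètres monotones vérifiant (3), on obtient une condition nécessaire et suffisante de convergence presque sûre. Dans le cas critique, on calcule la limite inférieure de la densité au point estimé. Une variante fondée sur des histogrammes dyadiques converge en probabilité pour toute densité.
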